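\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\efx}{\mathsf{EFX}}
\newcommand{\eftx}{\mathsf{EF2X}}
\newcommand{\eps}{\varepsilon}

\title{The $\efx$ Ratio of Additive $(\infty,1)$-bounded Valuations\\ Tends to One with the Number of Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An instance of discrete fair division is $(\infty,1)$-bounded if any two agents have at most one relevant good in common; a single good may be relevant to arbitrarily many agents. Kaviani, Seddighin and Shahrezaei proved that such instances have complete $(\sqrt2/2)$-$\efx$ allocations under subadditive valuations. This is still the best published ratio for the class, even under additive valuations.

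We show that for additive valuations the ratio tends to $1$ with the number $n$ of agents. There is an absolute constant $n_0$ such that every additive $(\infty,1)$-bounded instance with $n\ge n_0$ has a complete $(1-n^{-1/34})$-$\efx$ allocation. If, in addition, all goods have integer values below $n^{1/34}$, the allocation is exactly $\efx$. The constant $n_0$ is very large, but it depends neither on the number of goods nor on how many agents value each good.

The proof keeps a large group of agents at the bottom of a priority order, so that they can receive the leftover goods. A count of the value scales that these agents pass through shows that most of them remain available until the end.
\end{abstract}

\section{Introduction}

When goods are indivisible, envy cannot always be avoided. A strong relaxation of envy-freeness is envy-freeness up to any good, or $\efx$ \cite{ckmpsw}: no agent may prefer a proper subset of another bundle to her own bundle. Complete $\efx$ allocations can fail to exist for monotone valuations \cite{noefx}. For additive valuations and an arbitrary number of agents, their existence is open.

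Christodoulou, Fiat, Koutsoupias and Sgouritsa \cite{cfks} proposed to approach the question through the overlap of the agents' interests. In a $(p,q)$-bounded instance, at most $p$ agents care about any one good, and at most $q$ goods matter to both members of any pair of agents. They proved that $\efx$ allocations exist when $(p,q)=(2,1)$. Kaviani, Seddighin and Shahrezaei \cite{kss} dropped the bound on $p$ and obtained a complete $(\sqrt2/2)$-$\efx$ allocation for subadditive $(\infty,1)$-bounded valuations. Their theorem has since received a simpler proof \cite{klss}, and the ratio $\sqrt2/2$ has been extended to all additive valuations \cite{sqrt2}. Exact $\efx$ is known if the hypergraph whose vertices are the agents and whose edges are the goods has girth at least four \cite{lss}. General $(\infty,1)$-bounded instances may contain triangles, and we know of no published ratio above $\sqrt2/2$ for them.

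In this paper we prove the following.
\begin{quote}
Every additive $(\infty,1)$-bounded instance whose number $n$ of agents exceeds an absolute constant has a complete $(1-n^{-1/34})$-$\efx$ allocation. If all goods have integer values below $n^{1/34}$, this allocation is $\efx$.
\end{quote}
So, for additive valuations and large $n$, the ratio of \cite{kss} can be replaced by an asymptotically optimal one, with no restriction on $p$.

The result has three limits. It needs additivity, whereas the theorem of \cite{kss} allows subadditive valuations. It says nothing for small $n$, and the threshold, which we do not optimize, is far beyond any practical size. Finally, we make no claim about running time.

\section{Basic Concepts}\label{sec:bc}

An instance has a set $N$ of $n$ agents, a finite set $M$ of goods, and a nonnegative additive valuation $v_i$ for each agent. A good $g$ is \emph{relevant} to $i$ if $v_i(g)>0$. As in \cite{kss}, $S[i]$ is the set of goods in $S$ that are relevant to $i$. We write $\mu_i$ for the largest value of a single good to $i$.

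\begin{definition}
An instance is $(\infty,1)$-bounded if $|M[i]\cap M[j]|\le1$ for all $i\ne j$.
\end{definition}

All instances below are additive and $(\infty,1)$-bounded. We may assume that some good is relevant to some agent, and we let $p$ be the largest number of agents to whom one good is relevant. Throughout, $n$ is sufficiently large, $\eps=n^{-1/34}$, and all implied constants are absolute.

An \emph{allocation} $X$ gives disjoint bundles $X_1,\dots,X_n$ to the agents. The remaining goods form the \emph{pool} $P$, and $X$ is \emph{complete} if $P=\emptyset$. It is $\alpha$-$\efx$ if $v_i(X_i)\ge\alpha\,v_i(X_j\setminus\{g\})$ for all $i,j$ and all $g\in X_j$, including goods of value zero. The case $\alpha=1$ is $\efx$. We aim at a guarantee that implies $(1-\eps)$-$\efx$.

\begin{definition}\label{def:fair}
A \emph{solution} is a complete allocation $X$ such that, for all $i,j$ and all $g\in X_j$,
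\[
v_i(X_j\setminus\{g\})\le v_i(X_i)+\eps\min\{v_i(X_i),\mu_i\}.
\]
\end{definition}

\paragraph{Drafts.}
A \emph{draft} is a complete allocation $Y$ together with a \emph{core} $C_i\subseteq Y_i[i]$ for every agent. In a draft:
\begin{itemize}[nosep]
\item a good $g$ is \emph{safe} if $v_i(g)\le v_i(C_i)$ for every $i$;
\item agent $i$ is \emph{free} if all goods in $Y_i$ are safe and relevant to her;
\item a bundle $Y_j$ is \emph{mixed} if $|Y_j|\ge3$ and $Y_j\ne Y_j[j]$;
\item $Y_j^\circ$ consists of $C_j$ and the goods of $Y_j$ that are relevant to no free agent;
\item agent $i$ \emph{tolerates} $S$ if $v_i(S)\le v_i(C_i)+\eps\min\{v_i(C_i),\mu_i\}$.
\end{itemize}

\begin{lemma}\label{lem:draft}
Suppose that in a draft every bundle with at least two goods consists of safe goods, and every non-free agent $i$ tolerates $Y_j^\circ$ for every mixed bundle $Y_j$ with $j\ne i$. Then a solution exists.
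\end{lemma}
\begin{proof}
For every mixed bundle $Y_j$, move each good of $Y_j\setminus Y_j^\circ$ to a free agent to whom it is relevant. Everyone keeps her core. So it suffices to show that each agent $i$ tolerates the new bundle of each $j\ne i$, once any good is removed from it.

Suppose that $Y_j$ was not mixed. Then the new bundle has at most two goods, or all its goods are relevant to $j$. In both cases, after one removal it contains at most one good relevant to $i$, and this good is safe.

Suppose that $Y_j$ was mixed, so that the new bundle is $Y_j^\circ$. If $i$ is not free, the hypothesis applies. If $i$ is free, her relevant goods in $Y_j^\circ$ lie in $C_j\subseteq M[j]$. There is at most one such good, and it is safe.
\end{proof}

\subsection{A General Framework of the Algorithm}

We follow the format of \cite{kss}. The algorithm starts from an initial state and repeatedly applies the applicable update rule of lowest index. When no rule applies, it runs a final step. A rule may also end the algorithm early by exhibiting a draft to which Lemma~\ref{lem:draft} applies.

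\section{Results Overview}

Table~\ref{tab} compares our guarantees with the published ones.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|}
\hline
Instances & Valuations & Complete allocation\\ \hline
girth at least four & monotone & $\efx$ \cite{lss}\\
$(\infty,1)$-bounded & subadditive & $(\sqrt2/2)$-$\efx$ \cite{kss,klss}\\
arbitrary & additive & $(\sqrt2/2)$-$\efx$ \cite{sqrt2}\\ \hline
$(\infty,1)$-bounded, $n\ge n_0$ & additive & $(1-n^{-1/34})$-$\efx$ (Theorem~\ref{thm:main})\\
$(\infty,1)$-bounded, $n\ge n_0$ & additive, integers $<n^{1/34}$ & $\efx$ (Corollary~\ref{cor:exact})\\ \hline
\end{tabular}
\caption{Known and new guarantees.}\label{tab}
\end{table}

Several tools come from earlier work. Exchanging a bundle for an envied part of the pool is due to Chaudhury, Kavitha, Mehlhorn and Sgouritsa \cite{ckms}. Combining such an exchange with a shift of bundles along a path follows \cite{kss}. From Lianeas, Sgouritsa and Sotiriou \cite{lss} we take the use of a priority order to keep chosen agents unenvied, so that they can receive the leftover goods. Placing a leftover good beside a single good also appears in the $\eftx$ algorithms of \cite{kss,klss}.

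We keep polynomially many agents, called \emph{keepers}, at the end of the order. The algorithm does not run until the pool is unenvied. It stops one exchange earlier. At that moment, some agent can take all but $O(1/\eps)$ goods of the pool, and each remaining good can be paired with the single good of a keeper.

This fails if the keepers themselves envy the pool. If many of them envy it only by a moderate factor, we split the pool among several keepers. Otherwise, we turn many keepers into \emph{hosts}. A host has a bundle of many small goods, so she can make room for a leftover good by shedding the goods that conflict with it. The hosts may have to be chosen again many times, and each choice costs a few keepers. We bound this loss by showing that a keeper who becomes a host often must value many goods from a fixed set of size at most $2n$.

It remains open whether every $(\infty,1)$-bounded instance has a complete $\efx$ allocation, and whether our result extends to subadditive valuations or to $q\ge2$.

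\section{Further Related Work}

\paragraph{Approximate $\efx$.}
Plaut and Roughgarden \cite{pr} obtained the ratio $1/2$ for subadditive valuations. For additive valuations, the ratio $0.618$ of \cite{amn} was recently raised to $\sqrt2/2$ \cite{sqrt2}. The latter ratio was first proved for restricted additive valuations in \cite{kss}.

\paragraph{Bounded overlap.}
For $p=2$ and arbitrary $q$, $\efx$ allocations exist under restricted additive valuations \cite{kss} and, more generally, under cancelable valuations \cite{multi}. Multi-hypergraphs with girth conditions are studied in \cite{klss,lss}.

\paragraph{Other relaxations.}
One can achieve $\efx$ by leaving fewer than $n$ goods unallocated \cite{ckms}. For restricted additive valuations \cite{ars} and for $(\infty,1)$-bounded valuations \cite{kss}, fewer than $n/2$ suffice. Both classes also admit complete allocations that are envy-free up to any two goods ($\eftx$).

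\section{A Warmup: The Keepers and the Initial State}\label{sec:init}

Fix a way to break ties for each agent. When the agents \emph{pick} in some order, each in turn takes her favorite remaining relevant good, if there is one.

\begin{lemma}\label{lem:keepers}
There are an order of the agents, a set $T_0$ consisting of its last $k$ agents, a set $A$ of at most $2n$ goods, and a number $\Delta$ with the following properties.
\begin{enumerate}[label=(\alph*),nosep]
\item When the agents pick in this order, all picked goods lie in $A$.
\item $|A[t]|\le\Delta$ for every $t\in T_0$.
\item One of two cases holds.

\emph{Sparse case:} every good is relevant to at most two agents of $T_0$, and every good of $A$ to at most one.

\emph{Dense case:} there is a good $\sigma\in A$ such that the agents to whom $\sigma$ is relevant form a final segment of the order, and this segment contains $T_0$.
\item $k=\Omega(n^{3/11})$, $p/k=O(n^{1/11})$, and $(\Delta/k+1)(p/k+1)=O(kn^{-1/11})$.
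\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that $p>n^{4/11}$. Let $\sigma$ be relevant to a set $S$ of $p$ agents, and put $S$ last. Let $A$ consist of $\sigma$, the goods picked by $N\setminus S$, and, for each agent of $S$, her favorite relevant good other than $\sigma$ among those left by $N\setminus S$. Agents of $S$ share no good except $\sigma$. Hence (a) holds for every internal order of $S$. Since $|A\setminus\{\sigma\}|\le n$, at least $k=\lceil p/2\rceil$ agents of $S$ have at most $\Delta=2n/p+1$ relevant goods in $A$. Let $k$ of them form $T_0$. As $p/k\le2$ and $\Delta/k=O(n^{3/11})$, (d) holds.

Suppose that $p\le n^{4/11}$. Let $A_1$ be the set of goods picked in the order $1,\dots,n$. Obtain $A$ by adding each agent's favorite relevant good outside $A_1$, if it exists. Then $|A|\le2n$, so at least $n/2$ agents have at most $\Delta=4p$ relevant goods in $A$. Choose $k=\lfloor n^{3/11}/10\rfloor$ of them greedily. At each step, exclude the chosen agents, the agents who share a good of $A$ with a chosen agent, and the agents who value a good shared by two chosen agents. This excludes at most $4p^2k+pk^2/2<n/2$ agents, so the choice is possible. It gives (b), (c) and (d).

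Move $T_0$ to the end of the order. We claim, by induction on $i$, that the goods now picked by $\{1,\dots,i\}\setminus T_0$ were originally picked by $\{1,\dots,i\}$. Indeed, an agent $i\notin T_0$ now chooses from a superset of her original options. So she repeats her original pick, or takes a good that was originally picked before her turn. Thus $N\setminus T_0$ picks within $A_1$. The favorite good of $t\in T_0$ outside $A_1$ is irrelevant to the rest of $T_0$, so it is available at her turn. Hence she picks within $A$.
\end{proof}

In the dense case, every good other than $\sigma$ is relevant to at most one agent of $T_0$. In the sparse case there is no $\sigma$, and all statements about it are void. Set
\[
L=\frac{\eps k}{1000},\quad h=\Big\lfloor\frac k{10}\Big\rfloor,\quad d=\Big\lceil\frac{18L}{\eps}\Big\rceil,\quad b=\Big\lceil\frac{6p}{\eps L}\Big\rceil+11,\quad \lambda=\lceil\log_2 4n\rceil,\quad J=\lambda+1+\frac{\lambda\Delta}{L}.
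\]
By Lemma~\ref{lem:keepers}(d), we have $L=\Omega(n^{3/11-1/34})$, $b=O(n^{1/11+1/17})$, and $Jb=O(\eps^{-3}kn^{-1/11}\log n)=o(k)$. So, for large $n$,
\begin{equation}\label{eq:par}
120\le L\le n,\quad b\le2L,\quad h\ge\max\Big\{\frac k{11},\frac1\eps+8\Big\},\quad 2h+2d+4\le\frac k4,\quad 11Jb+5\le\frac k4.
\end{equation}

\subsection{States}

A \emph{state} consists of an allocation $X$, a set $T\subseteq T_0$ of \emph{keepers}, and a set $H\subseteq T$ of \emph{hosts}. Agents outside $T$ are \emph{regular}. A keeper is \emph{single} if she holds at most one good. The \emph{level} of agent $i$ is
\[
\ell_i=\begin{cases}v_i(X_i)/L&\text{if }i\in H,\\ v_i(X_i)&\text{otherwise.}\end{cases}
\]
Agent $i$ \emph{wants} a good $g$ if $v_i(g)>\ell_i$, and she \emph{covets} a set $S$ if $v_i(S)>(1+\eps)\ell_i$. A good is \emph{heavy} if somebody wants it, and \emph{light} otherwise. Every state must have the following properties.
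\begin{enumerate}[label=(\roman*)]
\item\label{p1} $X_i=X_i[i]$ for every $i$. Every heavy good lies in $A$ and is the entire bundle of some agent.
\item\label{p2} There is an order of the agents, with the keepers last, in which the holder of each heavy good precedes all agents who want it.
\item\label{p3} $|H|\le h$. Each host holds at least two goods and does not hold $\sigma$. The bundle of a single keeper is contained in $A$. Any keeper who is neither single nor a host holds $\sigma$.
\item\label{p4} No regular agent covets $R=\bigcup_{t\in H}X_t$.
\end{enumerate}
A state is \emph{live} if a regular agent or a single keeper covets $P$. We call $\sigma$ \emph{contested} if it is heavy and held by a keeper.

\begin{observation}\label{obs:light}
Every good held by a keeper is light, except a contested $\sigma$. Hence Property~\ref{p2} is preserved if we make some keepers regular, provided that they include the holder of a contested $\sigma$.
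\end{observation}
\begin{proof}
By \ref{p2}, only another keeper can want a keeper's good. Such a good lies in $A$ and is relevant to two keepers, so it is $\sigma$. For the second claim, move the new regular agents ahead of the remaining keepers, keeping their relative order.
\end{proof}

Every draft that we build from a state has $v_i(C_i)\ge\ell_i$ for all $i$, so light goods are safe. Moreover, an agent who held at most one good in the state tolerates every set that she does not covet. Unless we say otherwise, an agent's core is her entire bundle in the draft. When we \emph{pair} a good with a single keeper, we add it to her bundle, and her old bundle is her core.

\begin{lemma}\label{lem:init}
Either a solution exists, or there is a live state with $H=\emptyset$ and $|T|\ge k-4$.
\end{lemma}
\begin{proof}
Let the agents pick in the order of Lemma~\ref{lem:keepers}, and put $T=T_0$ and $H=\emptyset$. This is a state $X$. Suppose that it is not live, so that nobody covets $P$. If no good is heavy, add $P$ to one agent's bundle, keeping her old bundle as her core. All other agents are free, and Lemma~\ref{lem:draft} applies.

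Otherwise, let $w$ be the last agent who holds a heavy good $g$, and let $a$ be the first agent who wants $g$. Then $a$ comes after $w$, so $X_a$ is light. Since $a$ and $w$ share $g$, we have $X_a[w]=\emptyset$.

If $X_a=\{\sigma\}$, then $\sigma$ is light. The agents who value $\sigma$ come last and share no other good, so none of them holds a heavy good. Hence no holder of a heavy good covets $P\cup X_a$. Give this set to $a$, with core $X_a$, and apply Lemma~\ref{lem:draft}.

Now suppose that $X_a\ne\{\sigma\}$. Remove from $T$ the agent $a$, the holder of $\sigma$, and any keeper who values $X_a$. This removes at most three keepers, and afterwards $w$ is regular. Give $g$ to $a$ and return $X_a$ to the pool. Let $w$ take her favorite relevant good, if any, among the goods in the pool and those held by keepers. If she takes it from a keeper $t$, make $t$ regular and let her take her favorite relevant good from the pool, if any.

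Only the levels of $w$ and $t$ can decrease. Neither of them wants a good in the pool or a good of a remaining keeper. The new good of $w$ is wanted by nobody except possibly $t$, and the good taken from the pool is light. So we have a new state, in whose order $w$ and then $t$ come immediately before the keepers. If it is live, we are done.

Otherwise nobody covets its pool $P'$. Neither $w$ nor $t$ values $X_a$, so $P'=(P\cup X_a)\setminus E$ for some $E\subseteq P$ with $|E|\le1$. Return to $X$, in which every agent other than $a$ has at least her new level and thus does not covet $P'$. Give $P'$ to $a$, with core $X_a$. Pair the good of $E$, if any, with a keeper other than $a$ whose bundle is light. Lemma~\ref{lem:draft} applies.
\end{proof}

\section{$(1-n^{-1/34})$-$\efx$ for Additive $(\infty,1)$-bounded Valuations and Large $n$}

The algorithm starts from the live state of Lemma~\ref{lem:init} and has four update rules. No rule decreases a level or adds a keeper. Each update raises a level or removes a keeper, so it increases the potential
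\[
\phi=\Big[\,n-|T|,\ \sum_i\ell_i\,\Big]
\]
lexicographically. In the analysis of each rule and of the final step, we assume that the current state is live and has $|T|\ge k/2$. Lemma~\ref{lem:budget} justifies the latter assumption.

\subsection{Update Rule 1}

This rule applies if a regular agent $w$ covets $P$. Fix an order as in Property~\ref{p2} and put $i_0=w$. As long as $i_j$ holds a heavy good, let $i_{j+1}$ be the first agent who wants it. This path moves forward in the order and ends at an agent $a=i_s$ whose bundle is light; possibly $s=0$. To \emph{shift} the path is to give $X_{i_{j-1}}$ to $i_j$, in place of her bundle, for $1\le j\le s$. If $a$ is a host, she thereby becomes a single keeper. Define
\[
Z=P[w],\qquad E=\{g\in Z: v_w(Z\setminus\{g\})\le\ell_w\},\qquad D=(P\cup X_a)\setminus E .
\]
Call $x\ne w$ a \emph{successor} if, after the shift, $x$ is a regular agent or a single keeper and covets $D$. If a successor $x$ exists, we shift the path, return $X_a$ to the pool, and give $Z\setminus D[x]$ to $w$. Otherwise the algorithm stops.

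\begin{lemma}\label{lem:r1}
If a successor exists, Rule 1 yields a live state and raises the level of $w$. Otherwise a solution exists.
\end{lemma}
\begin{proof}
Let $x$ be a successor. The set $Z\cap D[x]$ has at most one good, and that good is not in $E$. So the level of $w$ rises, as do the levels along the path. Every good that remains heavy is still an entire bundle, and its holder precedes those who want it. The goods received by keepers were heavy, so they lie in $A$. Thus Properties \ref{p1}--\ref{p4} hold. The new pool contains $D[x]$, so the state is live.

Suppose that there is no successor. Every $g\in E$ has $v_w(g)\ge v_w(Z)-\ell_w>\frac{\eps}{1+\eps}v_w(Z)$, whence $|E|<1+1/\eps$. Let $j$ be the least index with $v_{i_j}(D)\ge\ell_{i_j}$. It exists because $X_a\subseteq D$. Give $D$ to $y=i_j$, with core $D[y]$, and give $X_{i_{r-1}}$ to $i_r$ for $j<r\le s$. Pair the goods of $E$ with distinct single keepers who are off the path and have light bundles. By Observation~\ref{obs:light}, the path contains at most two keepers. So at least $k/2-h-4\ge|E|$ such keepers exist.

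The only bundle that can be mixed is $D$. The agents $i_r$ with $r<j$ value $D$ below their levels. Every other non-free agent except $y$ has a core of at most one good, and this core would be her bundle after the full shift. She is not a successor, so she tolerates $D$. Lemma~\ref{lem:draft} applies.
\end{proof}

\subsection{Update Rule 2}

This rule applies if $\sigma\in P$. As Rule 1 does not apply, some single keeper $t$ covets $P$. Let $P'=(P\setminus P[t])\cup X_t$. If a regular agent covets $P'$, we give $P[t]$ to $t$ and return $X_t$ to the pool. Otherwise the algorithm stops.

\begin{lemma}\label{lem:r2}
Either Rule 2 yields a live state and raises the level of $t$, or a solution exists.
\end{lemma}
\begin{proof}
In the first case the new pool is $P'$, only light goods move, and the new bundle of $t$ contains $\sigma$. So all properties hold and the state is live.

In the second case, give $P\cup X_t$ to $t$, with core $X_t$. A regular agent $x$ who values $X_t$ values nothing in $P[t]$, so $v_x(P\cup X_t)=v_x(P')$. Any other regular agent has $v_x(P\cup X_t)=v_x(P)$. Thus no regular agent covets $P\cup X_t$. All holders of heavy goods are regular, so Lemma~\ref{lem:draft} applies.
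\end{proof}

\subsection{Update Rule 3}

This rule applies if $\sigma$ is contested and fewer than $k/4$ keepers want it. We make these keepers and the holder of $\sigma$ regular. No bundle changes.

\begin{lemma}\label{lem:r3}
Rule 3 yields a live state, and it is applied at most once.
\end{lemma}
\begin{proof}
Only the levels of former hosts change, and they rise. So the agent who made the state live still covets $P$. Property~\ref{p2} follows from Observation~\ref{obs:light}. Property~\ref{p4} holds because, in the dense case, the new regular agents value no good of a remaining host. Afterwards no keeper ever wants $\sigma$, so it is never contested again.
\end{proof}

\subsection{Update Rule 4}

Assume that Rules 1--3 do not apply. Then no regular agent covets $P$, and $\sigma\notin P$. If $\sigma$ is contested, let $T^*$ be the set of keepers who want it; otherwise let $T^*=T$. In both cases $|T^*|\ge k/4$, and all agents of $T^*$ have light bundles.

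\begin{lemma}\label{lem:share}
The goods of $P$ that are relevant to some keeper can be partitioned into sets $O_t\subseteq P[t]$, $t\in T$, such that $v_t(P)\le2v_t(O_t)+\ell_t$.
\end{lemma}
\begin{proof}
For each $t$, list $P[t]$ as $g_1,g_2,\dots$ by decreasing value, and form the pairs $\{g_1,g_2\},\{g_3,g_4\},\dots$, ignoring an unpaired last good. Each good lies in at most two pairs overall. By Hall's theorem, the pairs have distinct representatives. Put the representatives of the pairs of $t$ in $O_t$, and assign each remaining good to any keeper who values it. Then $2v_t(O_t)\ge2\sum_r v_t(g_{2r})\ge v_t(P)-\ell_t$, since all goods of $P$ are light.
\end{proof}

Fix such a partition. In the dense case, $O_t=P[t]$. A keeper $t$ is \emph{rich} if $v_t(O_t)>4L\ell_t$, and \emph{modest} otherwise. A modest keeper has $v_t(P)\le9L\ell_t$.

\begin{observation}\label{obs:rich}
If $T^*$ contains at most $2d+2$ modest single keepers, then it contains at least $k/4-h-1-(2d+2)\ge h+1$ rich single keepers.
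\end{observation}

Rule 4 applies if $T^*$ contains at most $2d+2$ modest single keepers and there are fewer than $b$ modest hosts. Let $F$ consist of the modest hosts and the holder of a contested $\sigma$, so $|F|\le b$. We make the agents of $F$ regular. The new set of hosts consists of the rich hosts and enough rich single keepers from $T^*$ to make exactly $h$ agents. Each new host $t$ returns her bundle to the pool and receives the goods of $O_t$ that are relevant to nobody in $F$.

\begin{lemma}\label{lem:r4}
Rule 4 yields a live state and at least doubles the level of each of the $h$ new hosts.
\end{lemma}
\begin{proof}
At most $b$ goods are removed from $O_t$, so the new bundle of $t$ is worth more than $(4L-b)\ell_t\ge2L\ell_t$. In particular it has at least two goods. Only light goods move, so Properties \ref{p1}--\ref{p3} follow from Observation~\ref{obs:light}. The new set $R$ lies in the old pool and is irrelevant to $F$, which gives Property~\ref{p4}. By Observation~\ref{obs:rich}, some rich single keeper $t\in T^*$ was not made a host. Her set $O_t$ remains in the pool, so the state is live.
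\end{proof}

\begin{lemma}\label{lem:rounds}
Each keeper is among the new hosts in at most $J$ applications of Rule 4.
\end{lemma}
\begin{proof}
Fix a keeper $t$. Let $a_r>0$ be her level just before the $r$-th such application, and let $R_r$ be the bundle she receives in it. Each good of $R_r$ is worth at most $a_r$ to her, and
\[
a_{r+1}\ge v_t(R_r)/L\ge2a_r .
\]
Consider her relevant goods outside $A$. Fewer than $n$ of them are also relevant to another agent, and each of these is worth at most $a_1$, by Property~\ref{p1}. The others are relevant only to $t$. As she was single before the first application, they were all in the pool, and so they belong to $R_1$. Therefore $v_t(M\setminus A)\le na_1+La_2\le2na_2$.

Let $r\ge\lambda+2$. The goods outside $A$, together with the goods of $A$ worth at most $a_{r-\lambda}$ each, have total value at most $4na_{r-\lambda}\le a_r$. Since $v_t(R_r)\ge2La_r$, at least $L$ goods of $A[t]$ have their values in $(a_{r-\lambda},a_r]$. A given value lies in at most $\lambda$ of these intervals, and $|A[t]|\le\Delta$. Hence there are at most $\lambda\Delta/L$ such indices $r$.
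\end{proof}

\begin{lemma}\label{lem:budget}
Throughout the algorithm, $|T|\ge k/2$.
\end{lemma}
\begin{proof}
Consider any initial part of the run. By Lemma~\ref{lem:rounds}, it contains at most $kJ/h\le11J$ applications of Rule 4, and each removes at most $b$ keepers. Rule 3 removes at most $k/4+1$, the initialization removes at most four, and Rules 1 and 2 remove none. By \eqref{eq:par}, the total is at most $k/2$.
\end{proof}

\subsection{Final Step}

If no rule applies, then one of the two conditions of Rule 4 fails. We treat them in turn.

\begin{lemma}\label{lem:f1}
If Rules 1--3 do not apply and $T^*$ contains at least $2d+3$ modest single keepers, then a solution exists.
\end{lemma}
\begin{proof}
If $\sigma$ is contested and its holder covets $P$, let $y$ be this holder, and say that $\sigma$ \emph{moves}. Otherwise, let $y$ be any single keeper who covets $P$; her good is light. Let $Q$ be a set of $2d+2$ modest single keepers in $T^*\setminus\{y\}$. If $\sigma$ moves, they all want it. For $t\in Q$, let $U_t$ be the set of goods in $P[t]$ that are relevant to no keeper other than $t$ and $y$. These sets are disjoint, and $U_t=P[t]$ in the dense case.

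In both cases below, every mixed bundle is a subset of $P$. It is therefore tolerated by every agent who keeps a heavy good.

\medskip\noindent\textbf{Case 1: two agents $t,c\in Q$ satisfy $v_t(U_t)\le\ell_t$ and $v_c(U_c)\le\ell_c$.}
Give $P$ to $y$, with core $P[y]$. If $\sigma$ moves, give it to $c$, and pair the old good of $c$, if any, with $t$. Then $c$ tolerates $P$, because $U_c=P[c]$. If $\sigma$ does not move, pair the old good of $y$ with $t$.

It remains to check $t$. A good of $P[t]\setminus U_t$ can exist only in the sparse case. It is relevant to a second keeper, who is free, and it is irrelevant to $y$. Hence $v_t(Y_y^\circ)\le v_t(U_t)\le\ell_t$, and Lemma~\ref{lem:draft} applies.

\medskip\noindent\textbf{Case 2: all but at most one $t\in Q$ satisfy $v_t(U_t)>\ell_t$.}
Choose $d$ of these agents as \emph{collectors}. Each collector $t$ gives up her good and starts a new bundle with core $U_t$. If $\sigma$ moves, give $P[y]$ to $y$, and give $\sigma$ to another agent of $Q$ in place of her bundle. At most $d+1$ goods have been displaced, and all are light. Pair them with distinct remaining agents of $Q$.

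Distribute the rest of $P$ one good at a time. Add each good $g$ to a collector's bundle whose current value is at most $\eps\ell_t$ for every $t\in Q$ who values $g$. There are at most two such agents $t$. Each has $\ell_t>0$ and $v_t(P)\le9L\ell_t$, so she rules out fewer than $9L/\eps$ bundles. As $d\ge18L/\eps$, a suitable bundle exists.

Fix $t\in Q$ and the bundle of a collector other than $t$. Initially it contains at most one good relevant to $t$. After any addition of a good relevant to $t$, it is worth at most $(1+\eps)\ell_t$ to her. So she tolerates it. Every agent outside $Q$ is free or keeps a heavy good, and Lemma~\ref{lem:draft} applies.
\end{proof}

For the last lemma, note that a set $S$ of light goods can be \emph{split evenly} for an agent $t$ into $r$ parts, each worth at most $v_t(S)/r+\ell_t$ to her. It suffices to add each good in turn to the currently least valuable part.

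\begin{lemma}\label{lem:f2}
If Rules 1--3 do not apply, $T^*$ contains at most $2d+2$ modest single keepers, and there are at least $b$ modest hosts, then a solution exists.
\end{lemma}
\begin{proof}
If $\sigma$ is contested, call a keeper $c$ a \emph{claimant} if
\[
v_c(\sigma)\ge\max\{v_c(X_c),v_c(P)\},\qquad\text{or}\qquad c\text{ is a modest host and }v_c(\sigma)>\tfrac23L\ell_c .
\]
If there is a claimant, choose one, $c$, preferring the holder of $\sigma$. Her bundle in the draft is $\{\sigma\}$. If $c$ is not the old holder, then the old holder values $P$ above $\sigma$, and her relevant pool goods will compensate her.

By Observation~\ref{obs:rich}, we can choose eight rich single keepers in $T^*$ other than $c$ as collectors. Also choose two modest hosts $t_1,t_2$ other than $c$. We build the draft in three steps.

\medskip\noindent\emph{Step 1: the displaced single goods.}
The collectors give up their goods. So does $c$, if she is a single keeper who did not hold $\sigma$. This displaces at most nine light goods. For each such good $z$, call $g\in R$ \emph{bad for $z$} if some regular agent $x$ who values $z$ has $v_x(g)>\eps\ell_x$. By Property~\ref{p4}, each such $x$ accounts for at most $2/\eps$ bad goods. So at most $2p/\eps$ goods are bad for $z$.

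Treat the displaced goods in turn. At least $b-11\ge6p/(\eps L)$ modest hosts differ from $c,t_1,t_2$ and from the hosts already used. One of them, $t$, holds at most $L/3$ goods that are bad for $z$. Move these goods to $t_1$ and add $z$ to the bundle of $t$. The core of $t$ is what remains of $X_t$, and it is worth at least $\frac23L\ell_t$.

\medskip\noindent\emph{Step 2: the bundle of $c$.}
If $c$ is a host, split $X_c$ evenly for $c$ into two parts, and give one to each of $t_1$ and $t_2$. The cores of $t_1$ and $t_2$ are their old bundles. Call $t_1$, $t_2$ and the hosts used in Step 1 \emph{busy}. There are at most eleven busy hosts.

\medskip\noindent\emph{Step 3: the pool.}
If $t$ is a busy host or $t=c$, split $O_t$ evenly for $t$ among the eight collectors. Every other keeper $t$ receives $O_t$; for a collector, this set is her core. The pool goods that are relevant to no keeper go to any collector.

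\medskip
Every core is worth at least its owner's level. The only heavy good that can lie in a bundle with other goods is a contested $\sigma$ without a claimant. In that situation $\sigma$ is safe. Indeed, no regular agent wants it. A busy host $t$ has a core worth at least $\frac23L\ell_t\ge v_t(\sigma)$. Every other keeper $t$ has a core worth at least $\max\{v_t(X_t),v_t(P)\}>v_t(\sigma)$, because $O_t=P[t]$ and collectors are rich.

Only collectors and busy hosts can have mixed bundles. We check the three kinds of agents who may be non-free.

\emph{A regular agent $x$ with a heavy good.} The collectors' bundles lie in $P$, and the bundles of $t_1$ and $t_2$ lie in $R$. She covets neither set. Any other busy host holds one good $z$ and a core with at most one good relevant to $x$. If $x$ values $z$, that core good is not bad for $z$. In either case the bundle is worth at most $(1+\eps)\ell_x$ to $x$.

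\emph{A collector or busy host $t$.} Consider the mixed bundle of another agent. Its goods from $X_t\cup O_t$ are worth at most $(L/2+1)\ell_t$ to $t$. Every other good in it that $t$ values is light and comes from $X_s\cup O_s$, where $s$ is $c$, another collector, or another busy host. There are at most $19$ such agents $s$, and each shares at most one good with $t$. The total is at most $(L/2+20)\ell_t\le\frac23L\ell_t\le v_t(C_t)$.

\emph{The claimant $c$.} We are in the dense case. So the goods that she values in a mixed bundle come entirely from $X_c$ or entirely from $O_c$. If she meets the first condition for a claimant, they are worth at most $v_c(\sigma)$. If she meets the second, they are worth at most $(L/2+1)\ell_c\le v_c(\sigma)$.

Thus Lemma~\ref{lem:draft} applies.
\end{proof}

\begin{theorem}\label{thm:main}
There is an absolute constant $n_0$ such that every additive $(\infty,1)$-bounded instance with $n\ge n_0$ agents has a complete allocation $X$ with
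\[
v_i(X_j\setminus\{g\})\le v_i(X_i)+n^{-1/34}\min\{v_i(X_i),\mu_i\}\qquad\text{for all $i,j$ and all $g\in X_j$.}
\]
In particular, $X$ is $(1-n^{-1/34})$-$\efx$.
\end{theorem}
\begin{proof}
Choose $n_0$ so that \eqref{eq:par} holds for all $n\ge n_0$. Lemma~\ref{lem:init} gives a solution or a live state. By Lemmas \ref{lem:r1}, \ref{lem:r2}, \ref{lem:r3}, \ref{lem:r4} and~\ref{lem:budget}, each rule gives a solution or a live state with $|T|\ge k/2$ and a larger potential. There are finitely many states. So, unless a solution is found earlier, we reach a live state in which no rule applies. Lemma~\ref{lem:f1} or Lemma~\ref{lem:f2} then gives a solution. The last claim follows from $1/(1+\eps)\ge1-\eps$.
\end{proof}

\begin{corollary}\label{cor:exact}
Every additive $(\infty,1)$-bounded instance with $n\ge n_0$ agents, in which each value $v_i(g)$ is an integer smaller than $n^{1/34}$, has a complete $\efx$ allocation.
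\end{corollary}
\begin{proof}
In Theorem~\ref{thm:main}, the difference $v_i(X_j\setminus\{g\})-v_i(X_i)$ is an integer, and it is at most $n^{-1/34}\mu_i<1$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{sqrt2}
M.~Afshinmehr, G.~Amanatidis, A.~Ashuri, V.~Prakash HV, C.~Santorinaios, and N.~Teh.
$1/\sqrt2$-EFX allocations exist. arXiv:2611.41829, 2026.

\bibitem{multi}
M.~Afshinmehr, A.~Ashuri, P.~Mahmoudkhan, K.~Mehlhorn, and A.~M. Shahrezaei.
EFX allocations exist on multi-graphs. arXiv:2606.18665, 2026.

\bibitem{noefx}
H.~Akrami, S.~Mackenzie, A.~Mayorov, K.~Mehlhorn, S.~Srinivas, M.~Suzuki, and C.~Weidenbach.
EFX need not exist. arXiv:2604.18216, 2026.

\bibitem{ars}
H.~Akrami, R.~Rezvan, and M.~Seddighin.
An EF2X allocation protocol for restricted additive valuations. arXiv:2202.13676, 2022.

\bibitem{amn}
G.~Amanatidis, E.~Markakis, and A.~Ntokos.
Multiple birds with one stone: Beating 1/2 for EFX and GMMS via envy cycle elimination.
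\emph{Theoretical Computer Science}, 841:94--109, 2020.

\bibitem{ckmpsw}
I.~Caragiannis, D.~Kurokawa, H.~Moulin, A.~D. Procaccia, N.~Shah, and J.~Wang.
The unreasonable fairness of maximum Nash welfare.
\emph{ACM Transactions on Economics and Computation}, 7(3):1--32, 2019.

\bibitem{ckms}
B.~R. Chaudhury, T.~Kavitha, K.~Mehlhorn, and A.~Sgouritsa.
A little charity guarantees almost envy-freeness.
\emph{SIAM Journal on Computing}, 50(4):1336--1358, 2021.

\bibitem{cfks}
G.~Christodoulou, A.~Fiat, E.~Koutsoupias, and A.~Sgouritsa.
Fair allocation in graphs.
In \emph{Proceedings of the 24th ACM Conference on Economics and Computation}, pages 473--488, 2023.

\bibitem{klss}
I.~Kakatelis, T.~Lianeas, A.~Sgouritsa, and M.~M. Sotiriou.
Almost EFX in hypergraphs. arXiv:2606.26948, 2026.

\bibitem{kss}
A.~Kaviani, M.~Seddighin, and A.~Shahrezaei.
Almost envy-free allocation of indivisible goods: A tale of two valuations. arXiv:2407.05139, 2024.

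\bibitem{lss}
T.~Lianeas, A.~Sgouritsa, and M.~M. Sotiriou.
EFX allocation in (multi)hypergraphs. arXiv:2608.03171, 2026.

\bibitem{pr}
B.~Plaut and T.~Roughgarden.
Almost envy-freeness with general valuations.
In \emph{Proceedings of the 29th ACM-SIAM Symposium on Discrete Algorithms}, pages 2584--2603, 2018.

\end{thebibliography}
\end{document}
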